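\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcoth}{arcoth}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\amin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A sharp extension theorem for gradients and proximity operators on convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine exactly how much the curvature bounds of a function given on a convex set must be relaxed in order to extend it to the whole space. The answer is a cross-ratio inequality, and it is the same for every proper convex subset with nonempty interior of a Hilbert space of dimension at least two. In particular, an $L$-Lipschitz gradient extends to a $\tau_*L$-Lipschitz gradient, where $\tau_*=\coth\tau_*=1.1996\ldots$ is optimal, while a smooth convex function may have no convex extension with Lipschitz gradient. We also find the exact two-point interpolation condition on convex sets, and we show that a proximity operator which is firmly nonexpansive on such a set need not come from a convex function. The proximal point algorithm still converges for these operators and can be accelerated. However, G\"uler's second method, the optimized gradient method and the triple momentum method can fail to converge, even though they never evaluate the operator outside the set.

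\medskip

\noindent{\small\emph{Keywords.} Proximity operator, Prox-convex function, Whitney extension, Smooth convex interpolation, Proximal point algorithm, Optimized gradient method}
\end{abstract}

\section{Introduction}

This study starts from an idea of Grad and Lara \cite{GL}, who evaluate the proximity operator of a nonconvex function only at the points of a given set $K$. For their prox-convex functions this operator is firmly nonexpansive on $K$ and the proximal point algorithm converges, while acceleration is left open. On the whole space, every nonexpansive proximity operator is that of a convex function \cite{MOR}. How much is gained by the restriction to $K$? Since continuous proximity operators are gradients, this is a question about extending functions from convex sets.

The same question lies behind the exact worst-case analysis of first-order methods. A convex function with $L$-Lipschitz gradient on the whole space satisfies
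\begin{equation}\label{coco}
 f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
\end{equation}
This inequality characterizes the data that such functions can interpolate \cite{AM1,THG}, and the optimal methods of \cite{KF,VFL} rest on it. Drori \cite{DR1} showed that it can fail on a half-plane, so that an extension with the \emph{same} constants need not exist. He also derived weaker inequalities that remain valid.

The theorems of Wells \cite{WEL} and Le Gruyer \cite{LEG}, and their convex counterparts \cite{AM1,DM}, describe the extendable data by global inequalities like \eqref{coco}. Without convexity, they imply that a Lipschitz gradient extends from a convex set at the price of an absolute factor; see \cite{LP} for a comparison of the constants involved. Obstructions to convex extensions of higher smoothness appear in \cite{AM2}. As far as we know, the best factor was unknown, as was the answer to whether \eqref{coco} holds on convex sets with some larger constant.

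Our main result settles these questions for all curvature bounds at once. Let $K$ be any proper convex subset with nonempty interior of a Hilbert space of dimension at least two. Every function with curvature in $[\mu,L]$ on $K$ has an extension with curvature in $[\mu',L']$ if and only if $\mu'<\mu$, $L<L'$ and
\begin{equation}\label{cross}
 \log\frac{(L-\mu')(L'-\mu)}{(\mu-\mu')(L'-L)}\le 4\,\frac{L'-\mu'}{L-\mu}.
\end{equation}
A single explicit function on a half-plane is extremal for all values of the parameters. It also yields the exact replacement for \eqref{coco}.

The restriction to $K$ therefore does produce new firmly nonexpansive proximity operators, and algorithms can tell them from the old ones. The proximal point algorithm and a Nesterov type acceleration keep their rates. On the other hand, the optimized gradient method, whose worst-case bound on the whole space is exactly optimal \cite{DR2,KF}, fails to converge for a function that is smooth and strongly convex on a box in $\R^3$ containing the minimizer and all the iterates.

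Section \ref{sec:2} fixes the notation and recalls two known facts. Section \ref{sec:3} contains the extension theorem and its consequences for interpolation and for proximity operators. The algorithms are treated in Section \ref{sec:4}.

\section{Preliminaries}\label{sec:2}

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, $q:=\frac12\|\cdot\|^2$ and $t_+:=\max\{t,0\}$. A \textit{domain} is a closed convex set $K\subseteq H$ with nonempty interior.

For real numbers $\mu<L$, let $\F_{\mu,L}(K)$ be the set of continuous functions $f:K\to\R$, Fr\'echet differentiable on $\inte K$, such that $f-\mu q$ and $Lq-f$ are convex. These classes are transformed into one another by positive scaling and by adding multiples of $q$.

The first known fact is the Baillon--Haddad theorem on convex sets (see \cite{PV}). It follows by restricting $f$ to planes and mollifying.

\begin{lemma}\label{BH}
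Let $f$ be continuous on a domain $K$ and Fr\'echet differentiable on $\inte K$. Then $f\in\F_{\mu,L}(K)$ if and only if $\nabla f-\frac{L+\mu}2\id$ is $\frac{L-\mu}2$-Lipschitz on $\inte K$.
\end{lemma}

Thus $\nabla f$ extends continuously to $K$, and it makes no difference whether one works with open or closed convex sets. The class $\F_{-L,L}(K)$ consists of the functions with $L$-Lipschitz gradient, and $\F_{0,L}(K)$ of the convex ones among them. For $\psi\in\F_{0,1}(K)$, the map $P=\nabla\psi$ is \textit{firmly nonexpansive}, that is, $\|Px-Py\|^2\le\langle Px-Py,x-y\rangle$. In $\R^n$, a function with locally Lipschitz gradient belongs to $\F_{\mu,L}(K)$ exactly when its Hessian has spectrum in $[\mu,L]$ almost everywhere.

The \textit{tangent function} of $f$ at $x\in K$ is
\[
 T_x(z)=T^f_x(z):=f(x)+\langle\nabla f(x),z-x\rangle,\qquad z\in H.
\]
The second fact is a form of the theorem of Wells \cite{WEL} (see also \cite{AM1,LEG,THG}). We recall its short proof.

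\begin{lemma}\label{wells}
Let $f\in\F_{\mu,L}(K)$ and $\mu'<L'$. Then $f$ has an extension in $\F_{\mu',L'}(H)$ if and only if
\begin{equation}\label{W}
 T_x(z)+\frac{\mu'}2\|z-x\|^2\le T_y(z)+\frac{L'}2\|z-y\|^2,\qquad\forall\,x,y\in K,\ z\in H.
\end{equation}
\end{lemma}

\begin{proof}
The value at $z$ of an extension lies between the two sides of \eqref{W}. For the converse we may assume $\mu'=0$ and $L'=1$. The choice $z=y+\nabla f(x)-\nabla f(y)$ gives \eqref{coco} with $L=1$. This says that the supremum defining the convex function $g:=\sup_{x\in K}\{T_x+q(\nabla f(x))\}$ is attained, at the point $y-\nabla f(y)$, by $x=y$. Hence $\nabla f(y)\in\partial g(y-\nabla f(y))$. The Moreau envelope of $g$, which belongs to $\F_{0,1}(H)$, therefore takes at $y$ the value $g(y-\nabla f(y))+q(\nabla f(y))=f(y)$.
\end{proof}

For a proper function $h:K\to\R\cup\{+\infty\}$ and $z\in K$ we write, as in \cite{GL},
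\[
 \prox_h(K,z):=\amin_{x\in K}\{h(x)+q(x-z)\}.
\]
The infimum in this formula is the \textit{Moreau envelope} $e_h(z)$. Singletons are identified with their elements. The function $h$ is \textit{prox-convex on $K$} if these sets are nonempty and there is $\alpha>0$ such that
\[
 h(\overline x)-h(x)\le\alpha\langle\overline x-z,x-\overline x\rangle
 \quad\text{whenever } x,z\in K \text{ and } \overline x\in\prox_h(K,z).
\]
In that case $\prox_h(K,\cdot)$ is single-valued and firmly nonexpansive on $K$ \cite[Proposition 3.3]{GL}.

\section{Extension from convex sets}\label{sec:3}

\subsection{A three-point inequality and its extremal function}

The proof of \eqref{W} compares two tangent functions through the value at $z$, which is unavailable when $z\notin K$. We compare them along the segment $[x,y]$ instead.

\begin{proposition}\label{three}
Let $f\in\F_{-1,1}(K)$, $x,y\in K$, $z\in H$ and $w_t:=x+t(y-x)$. Then
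\begin{equation}\label{3pt}
 T_x(z)-T_y(z)\le I(x,y;z):=\|y-x\|\int_0^1\|z-w_t\|\,dt .
\end{equation}
\end{proposition}

\begin{proof}
By continuity we may assume $x,y\in\inte K$. The map $G(t):=\nabla f(w_t)$ is $\|y-x\|$-Lipschitz. Hence $t\mapsto T_{w_t}(z)=f(w_t)+\langle G(t),z-w_t\rangle$ is Lipschitz, and almost everywhere
\begin{equation}\label{deriv}
 \frac d{dt}T_{w_t}(z)=\langle G'(t),z-w_t\rangle\ge-\|y-x\|\,\|z-w_t\| .
\end{equation}
Integration gives \eqref{3pt}.
\end{proof}

Equality can hold along an entire line.

\begin{example}\label{ext}
On the half-plane $D:=\{w\in\R^2:w_2\ge0\}$ define
\begin{equation}\label{Psi}
 \Psi(w):=\max_{s\in\R}\Big\{\frac{e^s}2\,w_1+\frac s2\,w_2+\frac s4-\frac{e^{2s}}8\Big\},
 \qquad \Phi:=2\Psi-q .
\end{equation}
The expression in braces increases up to the point $s=s(w)$ given by
\[
 e^s=w_1+R,\qquad R:=\sqrt{w_1^2+1+2w_2},
\]
and decreases afterwards. At this point $w_1=\sinh s-w_2e^{-s}$ and $R=\cosh s+w_2e^{-s}$, and
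\[
 \nabla\Psi(w)=\frac12\,(e^s,s),\qquad
 \nabla^2\Psi(w)=\frac1{2R}\begin{pmatrix}e^s&1\\1&e^{-s}\end{pmatrix}.
\]
The eigenvalues are $0$ and $(\cosh s)/R\le1$. Thus $\Psi\in\F_{0,1}(D)$ and $\Phi\in\F_{-1,1}(D)$.

On the boundary line, $\nabla\Phi(t,0)=(\sqrt{1+t^2},\arsinh t)$ describes a catenary. Its derivative $(t,1)/\sqrt{1+t^2}$ is the unit vector pointing from $z_0:=(0,-1)$ to $(t,0)$. So equality holds in \eqref{deriv}, and
\begin{equation}\label{equal}
 T^\Phi_x(z_0)-T^\Phi_y(z_0)=I(x,y;z_0)\quad\text{for } x=(t_1,0),\ y=(t_2,0),\ t_1<t_2 .
\end{equation}
\end{example}

The next lemma allows us to transplant this example into any proper domain.

\begin{lemma}\label{blow}
For every domain $K\ne H$ there is a nonempty set $\Gamma\subseteq K$ with the following property. Each nonempty relatively open subset of $\Gamma$ contains a point $b$ for which there are orthonormal vectors $e,n$ such that
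\begin{itemize}
\item[$(a)$] $\langle w-b,n\rangle\ge0$ for all $w\in K$;
\item[$(b)$] for every $t\in\R$ there are $b_\varepsilon(t)\in\Gamma$ with $b_\varepsilon(t)=b+\varepsilon te+o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an affine plane $\Pi$ through a point of $\inte K$ and a point outside $K$, and let $\Gamma$ be the boundary of $K\cap\Pi$ in $\Pi$. Locally, $\Gamma$ is the graph of a convex function of one variable. It therefore has a tangent line $b+\R e$ at a dense set of points $b$, which gives $(b)$. The inner unit normal $n$ of a hyperplane supporting $K$ at $b$ satisfies $(a)$. Applying $(a)$ to $b_\varepsilon(\pm1)$ yields $\langle e,n\rangle=0$.
\end{proof}

In this situation, if $\mu\le0\le L$ and $g\in\F_{\mu,L}(D)$, then
\[
 g_\varepsilon(w):=\varepsilon^2g\big(\langle w-b,e\rangle/\varepsilon,\ \langle w-b,n\rangle/\varepsilon\big)
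\]
belongs to $\F_{\mu,L}(K)$. With $z_\varepsilon:=b-\varepsilon n$ one has, as $\varepsilon\downarrow0$,
\begin{equation}\label{limit}
 \varepsilon^{-2}\,T^{g_\varepsilon}_{b_\varepsilon(t)}(z_\varepsilon)\to T^g_{(t,0)}(z_0),\qquad
 \varepsilon^{-2}\|z_\varepsilon-b_\varepsilon(t)\|^2\to\|z_0-(t,0)\|^2 .
\end{equation}

\subsection{The extension theorem}

\begin{theorem}\label{main}
Let $K\ne H$ be a domain and $\mu'\le\mu<L\le L'$. The following assertions are equivalent.
\begin{itemize}
\item[$(a)$] Every $f\in\F_{\mu,L}(K)$ has an extension in $\F_{\mu',L'}(H)$.
\item[$(b)$] One has $\mu'<\mu$ and $L<L'$, and \eqref{cross} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Both assertions are invariant under an increasing affine change of the four parameters. We may thus take $\mu=-1$, $L=1$, $\mu'=-\beta_1$ and $L'=\beta_2$, with $\beta_1,\beta_2\ge1$. For $\beta\ge1$ set
\[
 \gamma_\beta(s):=s+\sinh s\cosh s-\beta\cosh^2s,\qquad\text{so that}\quad
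 \gamma_\beta'(s)=2\cosh^2s\,(1-\beta\tanh s).
\]
If $\beta>1$, then $\gamma_\beta$ attains its maximum $\arcoth\beta-\beta$ at $s=\arcoth\beta>0$. Moreover, $\gamma_1(s)\to+\infty$ as $s\to+\infty$. Since $2\arcoth\beta=\log\frac{\beta+1}{\beta-1}$, assertion $(b)$ is equivalent to
\begin{equation}\label{sup}
 \sup\gamma_{\beta_1}+\sup\gamma_{\beta_2}\le0 .
\end{equation}

Let $x\neq y$, and let $z$ be at distance $c>0$ from the line through them. Orient this line from $x$ to $y$ and take the projection of $z$ as its origin. Write the abscissae of $x$ and $y$ as $-c\sinh s_1$ and $c\sinh s_2$. Then $\|z-x\|=c\cosh s_1$, $\|z-y\|=c\cosh s_2$ and $I(x,y;z)=c^2\int_{-s_1}^{s_2}\cosh^2s\,ds$. Consequently,
\begin{equation}\label{split}
 I(x,y;z)-\frac{\beta_1}2\|z-x\|^2-\frac{\beta_2}2\|z-y\|^2
 =\frac{c^2}2\big(\gamma_{\beta_1}(s_1)+\gamma_{\beta_2}(s_2)\big).
\end{equation}

$(b)\Rightarrow(a)$: By \eqref{sup}, the left-hand side of \eqref{split} is nonpositive. By continuity this remains true when $x,y,z$ are collinear. Proposition \ref{three} now gives \eqref{W}, and Lemma \ref{wells} provides the extension.

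$(a)\Rightarrow(b)$: If \eqref{sup} fails, there are $s_1,s_2>0$ with $\gamma_{\beta_1}(s_1)+\gamma_{\beta_2}(s_2)>0$. By \eqref{equal} and \eqref{split}, $\Phi$ violates \eqref{W} at $x=(-\sinh s_1,0)$, $y=(\sinh s_2,0)$, $z=z_0$. By \eqref{limit}, the function $\Phi_\varepsilon\in\F_{-1,1}(K)$ violates \eqref{W} for small $\varepsilon$, so $(a)$ fails.
\end{proof}

\begin{corollary}\label{const}
Let $K\ne H$ be a domain.
\begin{itemize}
\item[$(a)$] Every function with $L$-Lipschitz gradient on $K$ extends to a function with $\tau_*L$-Lipschitz gradient on $H$, where $\tau_*=1.1996\ldots$ is the positive root of $\tau=\coth\tau$. No smaller factor has this property.
\item[$(b)$] The least $L'(\varepsilon)$ such that every $f\in\F_{0,1}(K)$ extends to $\F_{-\varepsilon,L'(\varepsilon)}(H)$ equals $\frac14\log\frac1\varepsilon+o(1)$ as $\varepsilon\downarrow0$.
\item[$(c)$] The least ratio $L'/\mu'$, with $\mu'>0$, such that every $f\in\F_{1/\kappa,1}(K)$ extends to $\F_{\mu',L'}(H)$ equals $(\frac14+o(1))\,\kappa\log\kappa$ as $\kappa\to+\infty$.
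\end{itemize}
\end{corollary}

\begin{proof}
For $(a)$, take $\beta_1=\beta_2$ in \eqref{sup}. In $(b)$, $L'=L'(\varepsilon)$ solves
\[
 \log(1+1/\varepsilon)+\log\frac{L'}{L'-1}=4(L'+\varepsilon).
\]
Hence $L'\to+\infty$ and the second logarithm tends to $0$. In $(c)$, the left-hand side of \eqref{cross} is at least $\log\kappa$, so $L'\ge\frac14(1-1/\kappa)\log\kappa$, while $\mu'<1/\kappa$. Conversely, for $\mu'=(1-1/\log\kappa)/\kappa$, inequality \eqref{cross} has a solution $L'=(\frac14+o(1))\log\kappa$.
\end{proof}

By Theorem \ref{main}, convexity cannot be preserved with a uniform Lipschitz constant for the gradient. In fact, one function defeats all constants.

\begin{corollary}\label{noext}
On every domain $K\ne H$ there is $f\in\F_{0,1}(K)$ that has no convex extension to $H$ with Lipschitz gradient.
\end{corollary}

\begin{proof}
Let $\Gamma$ be as in Lemma \ref{blow}. We claim that for every $N\ge1$ and every nonempty relatively open $U\subseteq\Gamma$ there are $g\in\F_{0,1}(K)$, $x,y\in U$ and $z\in H$ with
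\begin{equation}\label{viol}
 T^g_x(z)>T^g_y(z)+\frac N2\|z-y\|^2,
\end{equation}
such that $g$ is affine near some point of $U$.

The proof of Theorem \ref{main}, with $\beta_1=1$ and $\beta_2=2N-1$, shows that $\Psi$ satisfies \eqref{viol} at some points $(t_1,0)$, $(t_2,0)$ and $z_0$, where $t_1<t_2$. Restrict the maximum in \eqref{Psi} to $s\ge s_0$, where $\sinh s_0<t_1$. The maximizer becomes $\max\{s(w),s_0\}$. The new function has a locally Lipschitz gradient, and its Hessian is almost everywhere $0$ or $\nabla^2\Psi$. It therefore belongs to $\F_{0,1}(D)$. It agrees with $\Psi$ near $(t_1,0)$ and $(t_2,0)$, and it is affine near $(t,0)$ whenever $t<\sinh s_0$. Rescaling it at a point $b\in U$ and using \eqref{limit} proves the claim.

Put $U_1:=\Gamma$. Given $U_j$, choose $c_j\in\,]0,2^{-j}]$ and apply the claim with $N=j/c_j$ to obtain $g_j,x_j,y_j,z_j$. Then choose a nonempty relatively open $U_{j+1}\subseteq U_j$ inside a ball on whose intersection with $K$ the function $g_j$ is affine.

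After subtracting affine functions, all the $g_j$ and their gradients vanish at one fixed point of $K$. They are then bounded at each point independently of $j$, and so are their gradients. Hence each $c_j$ can be chosen so small that, for every $j$, the tail $\sum_{i>j}c_ig_i$ does not destroy the strict inequality satisfied by $c_jg_j$ at $(x_j,y_j,z_j)$. Each $g_i$ with $i<j$ has the same tangent function at $x_j$ and at $y_j$. Thus $f:=\sum_jc_jg_j\in\F_{0,1}(K)$ satisfies \eqref{viol} with $N=j$ at $(x_j,y_j,z_j)$, for every $j$. Lemma \ref{wells} concludes the proof.
\end{proof}

By the proof of Lemma \ref{wells}, this function does not satisfy \eqref{coco} on $K$ for any $L>0$.

\subsection{Exact two-point interpolation}

Next we identify the inequality that replaces \eqref{coco}. Define $\chi:[0,1]\to[0,1]$ by $\chi(0)=1$, $\chi(1)=0$ and
\[
 \chi\Big(\frac\tau{\sinh\tau}\Big)=\coth\tau-\frac\tau{\sinh^2\tau},\qquad\tau>0.
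\]

\begin{theorem}\label{two}
Let $\mu<L$, let $x,y,g_x,g_y\in H$ with $x\ne y$, and let $f_x,f_y\in\R$. Put $d:=\|y-x\|$, $e:=(y-x)/d$, $\Delta:=g_y-g_x$, $p:=\langle\Delta,e\rangle$, $\omega:=\|\Delta-pe\|$ and
\[
 S:=(p-\mu d)(Ld-p),\qquad E:=f_y-f_x-\tfrac12\langle g_x+g_y,y-x\rangle .
\]
There exist a domain $K$ containing $x$ and $y$, and a function $f\in\F_{\mu,L}(K)$ with values $f_x,f_y$ and gradients $g_x,g_y$ at these points, if and only if
\begin{equation}\label{cat}
 \omega^2\le S\qquad\text{and}\qquad|E|\le\frac S{2(L-\mu)}\,\chi\Big(\frac\omega{\sqrt S}\Big),
\end{equation}
where the last bound is read as $0$ when $S=0$. One can always take $K$ to be a half-space.
\end{theorem}

\begin{proof}
Adding a multiple of $q$ changes none of $E$, $S$ and $\omega$, and \eqref{cat} is invariant under scaling. So let $\mu=-1$ and $L=1$. Then $S=d^2-p^2$, and $\omega^2\le S$ is the necessary condition $\|\Delta\|\le d$. Assume it from now on, and let $B$ be the bound on $|E|$ in \eqref{cat}. Inequality \eqref{3pt} can be rewritten as
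\begin{equation}\label{Eb}
 -E\le I(x,y;z)+\Big\langle\Delta,z-\frac{x+y}2\Big\rangle .
\end{equation}
We show that, for the given $\Delta$, the largest possible value of $-E$ is $B$, and that it is attained on a half-space.

\textit{Case $0<\omega^2<S$.} Define $\tau,c>0$ and $m\in\R$ by $\tau/\sinh\tau=\omega/\sqrt S$, $\omega=2c\tau$ and $\tanh m=p/d$. Then
\[
 \sqrt S=2c\sinh\tau,\qquad d=2c\cosh m\sinh\tau,\qquad p=2c\sinh m\sinh\tau .
\]
Use coordinates along $e$ and $(\Delta-pe)/\omega$ in which $x=(c\sinh(m-\tau),0)$ and $y=(c\sinh(m+\tau),0)$. For $z=(0,-c)$, the right-hand side of \eqref{Eb} equals
\begin{align*}
 &c^2(\tau+\cosh2m\sinh\tau\cosh\tau)-2c^2\sinh^2m\sinh\tau\cosh\tau-2c^2\tau\\
 &\qquad=c^2(\sinh\tau\cosh\tau-\tau)=B .
\end{align*}
The function $c^2\Phi(\cdot/c)$ of these two coordinates has gradient increment $(p,\omega)=\Delta$ between $x$ and $y$. By \eqref{equal}, it gives equality.

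\textit{Case $\omega=0<S$.} For $z=(x+y-pe)/2$, the right-hand side of \eqref{Eb} is $(d^2-p^2)/4=B$. Equality holds for the function $\xi|\xi|/2$, where $\xi=\langle\cdot-z,e\rangle$.

\textit{Case $\omega^2=S$.} The $d$-Lipschitz curve $t\mapsto\nabla f(x+t(y-x))$, $t\in[0,1]$, joins two points at distance $d$. Hence it is affine and $E=0=B$.

In every case, $E=0$ is attained by a quadratic function whose Hessian is $\|\Delta\|/d$ times a reflection and maps $y-x$ to $\Delta$. Replacing $f$ by $-f$ shows that the largest value of $E$ is $B$ as well. Convex combinations of the quadratic with one of the two extremal functions produce all $E\in[-B,B]$. Adding an affine function then matches the data.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] The interpolation condition on the whole space \cite{THG} is \eqref{cat} with $\chi(\rho)$ replaced by $1-\rho^2$. The closed-form inequality of \cite{DR1} corresponds to the estimate $\chi\le1$.
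\item[$(ii)$] For $\mu=0$, the numerator $p^2+\omega^2$ of the last term in \eqref{coco} has to be replaced by $p^2+S\,(1-\chi(\omega/\sqrt S))$. Since $1-\chi(\rho)\sim\rho^2/\log(1/\rho)$ as $\rho\downarrow0$, the part of $\Delta$ orthogonal to the segment is discounted by a logarithm.
\end{itemize}
\end{remark}

On the whole space, interpolation conditions turn worst-case analysis into semidefinite programming \cite{THG}. On a proper domain there is no finite polynomial description, with or without auxiliary variables, even for two points.

\begin{corollary}
Let $K\ne\R^n$ be a domain, $n\ge2$. The set of all tuples $(x,y,f(x),f(y),\nabla f(x),\nabla f(y))$ with $x,y\in K$ and $f\in\F_{0,1}(K)$ is not semialgebraic.
\end{corollary}

\begin{proof}
Otherwise, by Lemma \ref{wells} and the Tarski--Seidenberg theorem, the function $L'(\varepsilon)$ of Corollary \ref{const}$(b)$ would be semialgebraic. A semialgebraic function that tends to $+\infty$ as $\varepsilon\downarrow0$ grows like a power of $1/\varepsilon$, whereas $L'(\varepsilon)$ grows logarithmically.
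\end{proof}

\subsection{Proximity operators on convex sets}

\begin{definition}
A proper function $h$ on a domain $K$ is prox-nonexpansive on $K$ if $\prox_h(K,\cdot)$ is single-valued and nonexpansive on $K$.
\end{definition}

The following statement adapts to our setting the link between proximity operators and gradients of convex functions \cite{GN,MOR}.

\begin{proposition}\label{corr}
Let $K$ be a domain.
\begin{itemize}
\item[$(a)$] If $h$ is prox-nonexpansive on $K$, then $e_h\in\F_{0,1}(K)$ and $\prox_h(K,\cdot)=\id-\nabla e_h$. In particular, this operator is firmly nonexpansive.
\item[$(b)$] If $K$ is bounded, $\psi\in\F_{0,1}(K)$ and $\nabla\psi(K)\subseteq K$, then there is a continuous $h:K\to\R$ with $\prox_h(K,\cdot)=\nabla\psi$ and $e_h=q-\psi$ on $K$.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$: Put $P:=\prox_h(K,\cdot)$ and $\psi:=q-e_h$. The supremum in $\psi(z)=\sup_{x\in K}\{\langle z,x\rangle-q(x)-h(x)\}$ is attained at $Pz$. Hence $\psi$ is convex and
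\[
 \langle Pz,w-z\rangle\le\psi(w)-\psi(z)\le\langle Pw,w-z\rangle,\qquad\forall\,w,z\in K .
\]
It follows that $\psi$ is continuous and $\nabla\psi=P$. As $P$ is nonexpansive, both $\psi$ and $q-\psi$ belong to $\F_{0,1}(K)$.

$(b)$: Put $P:=\nabla\psi$, $\psi^*(x):=\sup_{z\in K}\{\langle x,z\rangle-\psi(z)\}$ and $h:=\psi^*-q+\dist(\cdot,P(K))$. This function is continuous because $K$ is bounded. For $x,z\in K$,
\[
 h(x)+q(x-z)=q(z)-\psi(z)+\big[\psi^*(x)+\psi(z)-\langle x,z\rangle\big]+\dist(x,P(K)).
\]
The last two terms are nonnegative and vanish at $x=Pz$. Suppose they vanish at some $x$. Then $z$ maximizes $\langle x,\cdot\rangle-\psi$ on $K$, so $\langle x-Pz,w-z\rangle\le0$ for all $w\in K$. Also $x=\lim_jPw_j$ with $w_j\in K$. Therefore
\[
 \|Pw_j-Pz\|^2\le\langle Pw_j-Pz,w_j-z\rangle\le\langle Pw_j-x,w_j-z\rangle\to0,
\]
and $x=Pz$.
\end{proof}

\begin{remark}\label{pc}
If $h$ is prox-convex on $K$, then $P=\prox_h(K,\cdot)$ is the restriction to $K$ of the proximity operator of a convex function. Indeed, $g:=\sup_{z\in K}\{h(Pz)/\alpha+\langle z-Pz,\cdot-Pz\rangle\}$ satisfies $g\le h/\alpha$ on $K$. Hence $g(Pz)=h(Pz)/\alpha$ and $z-Pz\in\partial g(Pz)$.
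\end{remark}

Prox-nonexpansive functions go strictly further.

\begin{theorem}\label{newprox}
On every bounded domain $K$ there is a continuous prox-nonexpansive function $h$ such that $\prox_h(K,\cdot)$ is not the restriction of any single-valued Lipschitz proximity operator on $H$. In particular, $h$ is not prox-convex on $K$. Moreover, its proximity operator does not agree on $K$ with that of any proper lower semicontinuous $g$ on $H$ for which $g+cq$ is convex for some $c<1$.
\end{theorem}

\begin{proof}
Take $f$ from Corollary \ref{noext} and $x_0\in\inte K$. For small $\varepsilon>0$, the gradient of $\psi:=\varepsilon f+\langle x_0,\cdot\rangle$ maps $K$ into $K$. Let $h$ be given by Proposition \ref{corr}$(b)$. By the argument for part $(a)$ of that proposition, a Lipschitz proximity operator on $H$ is the gradient of a convex function. If it agreed with $\nabla\psi$ on $K$, then $f$ would have a convex extension with Lipschitz gradient, which is impossible. The remaining claims follow from Remark \ref{pc} and from the fact that the proximity operator of such a $g$ is $(1-c)^{-1}$-Lipschitz.
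\end{proof}

\section{Proximal point type algorithms on convex sets}\label{sec:4}

We first check that prox-nonexpansive functions, and thus prox-convex ones, can be minimized at the rates of the convex case. The accelerated scheme is that of Auslender and Teboulle \cite{AT}, applied to $e_h$. We repeat the standard arguments to show that they involve only points of $K$. The projection onto $K$ is denoted by $\Pr_K$.

\begin{theorem}\label{pos}
Let $h$ be prox-nonexpansive on a domain $K$, let $P:=\prox_h(K,\cdot)$, $\overline x\in\amin_Kh$ and $x^0\in K$.
\begin{itemize}
\item[$(a)$] The iterates $x^{k+1}=Px^k$ satisfy $h(x^k)-h(\overline x)\le\|x^0-\overline x\|^2/(2k)$ for $k\ge1$.
\item[$(b)$] Let $u^0=x^0$, $\theta_k=2/(k+2)$ and
\begin{gather*}
 y^k=(1-\theta_k)x^k+\theta_ku^k,\qquad u^{k+1}={\Pr}_K\big(u^k-(y^k-Py^k)/\theta_k\big),\\
 x^{k+1}=(1-\theta_k)x^k+\theta_ku^{k+1}.
\end{gather*}
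Then $h(Px^k)-h(\overline x)\le2\|x^0-\overline x\|^2/(k+1)^2$ for $k\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $f:=e_h\in\F_{0,1}(K)$ satisfies $h(Pz)\le f(z)\le h(z)$ on $K$, so $f(\overline x)=h(\overline x)=\min_Kf$.

$(a)$: By the convexity of $f$,
\[
 h(x^{k+1})=f(x^k)-q(\nabla f(x^k))\le f(\overline x)+q(x^k-\overline x)-q(x^{k+1}-\overline x).
\]
Sum these inequalities and use that $h(x^k)$ is nonincreasing.

$(b)$: The point $u^{k+1}$ minimizes the $\theta_k$-strongly convex function $T_{y^k}+\theta_kq(\cdot-u^k)$ on $K$. Hence
\begin{align*}
 f(x^{k+1})&\le(1-\theta_k)T_{y^k}(x^k)+\theta_k\big[T_{y^k}(u^{k+1})+\theta_kq(u^{k+1}-u^k)\big]\\
 &\le(1-\theta_k)f(x^k)+\theta_kf(\overline x)+\theta_k^2\big[q(u^k-\overline x)-q(u^{k+1}-\overline x)\big].
\end{align*}
Subtract $f(\overline x)$, divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$.
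\end{proof}

The fastest methods of the convex case behave differently. Consider the scheme
\begin{equation}\label{scheme}
 x^{k+1}=Py^k,\qquad y^{k+1}=x^{k+1}+a_k(x^{k+1}-x^k)+b_k(x^{k+1}-y^k),\qquad x^0=y^0 .
\end{equation}
Let $t_0=1$, $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$, $a_k=(t_k-1)/t_{k+1}$ and $b_k=t_k/t_{k+1}$. When $P$ is a proximity operator, \eqref{scheme} is then G\"uler's second method \cite{GUL}. When $P=\id-\nabla f$, it is the optimized gradient method \cite{KF} with $L=1$, apart from the modified final step of the latter. Here $a_k,b_k\to1$.

For $P=\id-\nabla f$, $b_k=\rho:=1-\kappa^{-1/2}$ and $a_k=\rho^2/(2-\rho)$, the $y^k$ are the points at which the triple momentum method \cite{VFL} for the class $\F_{1/\kappa,1}$ evaluates the gradient. These coefficients tend to $1$ as $\kappa\to+\infty$.

We shall trap \eqref{scheme} near a cycle of length four. Attracting cycles, and cycles on regular polygons, were used against the heavy ball method on the whole space in \cite{GTD,LRP}. For the present methods no such counterexample exists on the whole space, so the construction has to exploit the boundary. Let
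\begin{gather*}
 J(w_1,w_2):=(-w_2,w_1),\qquad v:=\tfrac{21}{20}(3,1),\qquad u:=\tfrac{21}{20}(1,1),\qquad\nu:=\tfrac1{256},\\
 Q:=\{w\in\R^2:|2w_1-w_2|\le\tfrac{11}2,\ |w_1+2w_2|\le\tfrac{11}2\}.
\end{gather*}
The square $Q$ has vertices $\frac{11}{10}J^j(3,1)$ and diameter less than $7$. Its interior contains the closed ball of radius $2$ about $0$ and those of radius $\frac1{10}$ about the points $J^jv$. Note that
\begin{equation}\label{cycle}
 Jv=3u-J^{-1}u-v .
\end{equation}

\begin{lemma}\label{planar}
There are $\psi\in\F_{\nu,1-\nu}(Q)$ and $r\in\,]0,\frac1{10}]$ such that $\nabla\psi(0)=0$, $\|\nabla\psi\|\le2$ on $Q$, and
\[
 \nabla\psi(J^jv+\xi)=J^ju+\xi/2\qquad\text{for all } j\in\mathbb Z \text{ and } \|\xi\|\le r .
\]
\end{lemma}

\begin{proof}
Let $Q_1$ be the part of $Q$ between the rays through $(3,-1)$ and $(3,1)$, and let $Q_2$ be the part between the rays through $(3,1)$ and $(1,3)$. Define
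\[
 \psi_1(w):=\begin{cases}
 \dfrac{w_1^2}6+\dfrac{w_2^2}2+\dfrac{(w_1-3)_+^2}{18}-\dfrac{(3w_1-w_2-8)_+^2}{96},&w\in Q_1,\\[3mm]
 \dfrac{(w_1+w_2)^2}8-\dfrac{5(w_1+w_2-4)_+^2}{48}+\dfrac{(2w_1+3w_2-9)_+^2}{54},&w\in Q_2,
 \end{cases}
\]
and extend it to $Q$ by $\psi_1\circ J=\psi_1$. Both formulas vanish at $0$, and both give
\begin{equation}\label{ray}
 \nabla\psi_1(s(3,1))=s(1,1)-\tfrac16(s-1)_+(1,-1).
\end{equation}
The points $s(3,-1)$ and $s(1,3)=sJ(3,-1)$ belong to $Q$ only for $s\le\frac{11}{14}$. There the truncated terms vanish, and the gradients are $s(1,-1)$ and $s(1,1)=sJ(1,-1)$. Thus $\psi_1$ is well defined, piecewise quadratic and $C^1$ on $Q$.

On $Q_1$ and $Q_2$ the Hessians are, respectively,
\[
 \begin{pmatrix}\frac13+\frac{\epsilon_1}9&0\\0&1\end{pmatrix}-\frac{\epsilon_2}{48}\begin{pmatrix}9&-3\\-3&1\end{pmatrix},\qquad
 \Big(\frac14-\frac{5\epsilon_3}{24}\Big)\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{\epsilon_4}{27}\begin{pmatrix}4&6\\6&9\end{pmatrix},
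\]
with $\epsilon_i\in\{0,1\}$. The first has spectrum in $[\frac13-\frac{10}{48},1]$. The second is positive semidefinite with trace at most $\frac{53}{54}$. Hence $\psi_1\in\F_{0,1}(Q)$.

On the triangles $Q_1$ and $Q_2$, the untruncated terms have gradient of norm at most $\frac{11}{10}\sqrt2$. The four positive parts are at most $0.3$, $0.8$, $0.4$ and $0.9$, so the truncated terms contribute less than $\frac14$. Consequently, $\psi_2:=\frac1{128}q+\frac{63}{64}\psi_1$ belongs to $\F_{2\nu,1-2\nu}(Q)$ and satisfies $\|\nabla\psi_2\|<1.9$. Formula \eqref{ray} with $s=\frac{21}{20}$ gives $\nabla\psi_2(v)=u$.

It remains to make the function quadratic near $v$. Let $\ell:=T^{\psi_2}_v+\frac14\|\cdot-v\|^2$. Then
\[
 |\psi_2(w)-\ell(w)|\le\tfrac14\|w-v\|^2,\qquad\|\nabla\psi_2(w)-\nabla\ell(w)\|\le\tfrac12\|w-v\| .
\]
Fix a smooth $\theta:\R\to[0,1]$ equal to $1$ on $]-\infty,-1]$ and to $0$ on $[0,+\infty[$. For $\sigma\in\,]0,\frac1{10}[$ put $\vartheta(w):=\theta(\sigma\log(\|w-v\|/\sigma))$, with $\vartheta(v):=1$. This function vanishes for $\|w-v\|\ge\sigma$ and equals $1$ for $\|w-v\|\le r:=\sigma e^{-1/\sigma}$. It satisfies $\|\nabla^i\vartheta(w)\|\le C\sigma\|w-v\|^{-i}$ for $i=1,2$, with $C$ independent of $\sigma$.

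Thus $(1-\vartheta)\psi_2+\vartheta\ell$ has gradient $\nabla\psi_2+O(\sigma)$ and, almost everywhere, Hessian $(1-\vartheta)\nabla^2\psi_2+\frac\vartheta2\id+O(\sigma)$. Making this change at the four points $J^jv$, with $\sigma$ small, gives $\psi$.
\end{proof}

\begin{theorem}\label{fail}
There is $\eta>0$ with the following property. Let $a_k,b_k\ge0$ satisfy
\[
 \limsup_{k\to+\infty}\big(|a_k-1|+|b_k-1|\big)<\eta .
\]
Then there exist a compact box $K\subseteq\R^3$, a continuous prox-nonexpansive function $h:K\to\R$ and a starting point such that
\begin{itemize}
\item[$(a)$] $f:=e_h$ belongs to $\F_{1/512,\,511/512}(K)$, and $0\in\inte K$ is the unique minimizer of both $f$ and $h$;
\item[$(b)$] all iterates $x^k,y^k$ of \eqref{scheme} with $P=\prox_h(K,\cdot)=\id-\nabla f$ lie in $\inte K$;
\item[$(c)$] $\|x^k\|\ge1$ and $\|y^k\|\ge1$ for all large $k$. In particular, neither sequence is minimizing for $f$ or for $h$.
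\end{itemize}
This applies to G\"uler's second method, to the optimized gradient method and, for all sufficiently large $\kappa$, to the triple momentum method.
\end{theorem}

\begin{proof}
Take $\psi$ and $r$ from Lemma \ref{planar} and set $\eta:=r/50$. Fix $k_1$ such that $|a_k-1|+|b_k-1|\le\eta$ for $k\ge k_1$. On pairs of vectors, or of scalars, consider the linear map and the norm given by
\[
 A(\xi,\zeta):=(\xi/2-\zeta,\ \xi/2),\qquad N(\xi,\zeta)^2:=\|\xi\|^2-\langle\xi,\zeta\rangle+2\|\zeta\|^2 .
\]
Direct computation gives $N\circ A=N/\sqrt2$ and $\max\{\|\xi\|,\|\zeta\|\}\le2N(\xi,\zeta)$.

\textit{Step 1: a trap in the plane.} For planar sequences $\hat x^k,\hat y^k\in Q$ put $\xi_k:=\hat y^k-J^kv$ and $\zeta_k:=\hat x^k-J^{k-1}u$. By \eqref{cycle}, the second equation in \eqref{scheme} becomes
\begin{equation}\label{dev}
 \xi_{k+1}=3\zeta_{k+1}-\zeta_k-\xi_k+\delta_k ,
\end{equation}
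where $\delta_k:=(a_k-1)(\hat x^{k+1}-\hat x^k)+(b_k-1)(\hat x^{k+1}-\hat y^k)$ has norm at most $7\eta$ for $k\ge k_1$.

Suppose that $k\ge k_1$, $N(\xi_k,\zeta_k)\le r/2$, and one step is made with $P=\nabla\psi$. Then $\zeta_{k+1}=\xi_k/2$, so $(\xi_{k+1},\zeta_{k+1})=A(\xi_k,\zeta_k)+(\delta_k,0)$ and
\[
 N(\xi_{k+1},\zeta_{k+1})\le\frac r{2\sqrt2}+7\eta\le\frac r2 .
\]
By induction, the iterates stay within distance $r$ of $J^kv$ and $J^{k-1}u$ forever. In particular, they lie in $\inte Q$ and have norm at least $1$.

\textit{Step 2: entering the trap.} Prescribe $\hat y^k:=J^kv$, $\hat x^0:=v$ and
\[
 \hat x^{k+1}:=\frac{\hat y^{k+1}+a_k\hat x^k+b_k\hat y^k}{1+a_k+b_k}.
\]
These points lie in $\frac{21}{22}Q$ and satisfy the second equation in \eqref{scheme}. By \eqref{dev}, $\zeta_{k+1}=(\zeta_k-\delta_k)/3$, hence $\limsup_k\|\zeta_k\|\le7\eta/2$. Fix $k_0\ge k_1$ with $N(0,\zeta_{k_0})\le r/2$. For $k<k_0$ define
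\[
 \varphi_k(w):=\langle\hat x^{k+1},w\rangle+\nu\,q(w-\hat y^k).
\]
Then $\varphi_k\in\F_{\nu,1-\nu}(Q)$, $\nabla\varphi_k(\hat y^k)=\hat x^{k+1}$ and $\nabla\varphi_k(Q)\subseteq(\frac{21}{22}+2\nu)Q\subseteq\inte Q$. Thus the scheme started at $v$ is trapped if it uses $\nabla\varphi_k$ at each step $k<k_0$ and $\nabla\psi$ afterwards.

\textit{Step 3: a third coordinate that counts the steps.} Run \eqref{scheme} on $\R$ with $Pt=\lambda t$ and starting point $1$, and call the iterates $\tilde x_k,\tilde y_k$. If $|\lambda-\frac12|\le\eta$ and $k\ge k_1$, comparison of the coefficients with those of $A$ gives
\[
 N(\tilde y_{k+1},\tilde x_{k+1})\le(2^{-1/2}+20\eta)\,N(\tilde y_k,\tilde x_k).
\]
As $\eta\le\frac1{500}$, both sequences tend to $0$. Each $\tilde y_k$ is a polynomial in $\lambda$ of degree exactly $k$. Avoiding countably many values, we fix such a $\lambda$ for which the $\tilde y_k$ are nonzero and pairwise distinct.

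Each $\tilde y_k$ is then isolated in the compact set $\{0\}\cup\{\tilde y_j:j\ge0\}$. For $k<k_0$, choose smooth functions $\pi_k:\R\to[0,1]$ with disjoint compact supports, such that $\pi_k=1$ near $\tilde y_k$ and the support of $\pi_k$ contains no other point of that set. Let $M>\sup_k\max\{|\tilde x_k|,|\tilde y_k|\}$.

\textit{Step 4: the function.} For $R\ge1$ define, on $K:=Q\times[-MR,MR]$,
\[
 \Theta(w,t):=\psi(w)+\sum_{k<k_0}\pi_k(t/R)\big(\varphi_k(w)-\psi(w)\big)+\frac\lambda2t^2 .
\]
Its gradient is Lipschitz. Almost everywhere, the block $\nabla^2_{ww}\Theta$ is a convex combination of matrices with spectrum in $[\nu,1-\nu]$. The mixed derivatives are $O(1/R)$ and $\partial^2_{tt}\Theta=\lambda+O(1/R^2)$, uniformly on $K$. So $\Theta\in\F_{\nu/2,1-\nu/2}(K)$ for large $R$. Moreover, $\nabla_w\Theta$ is a convex combination of points of $\inte Q$ and $\partial_t\Theta=\lambda t+O(1/R)$. Hence $\nabla\Theta(K)\subseteq K$ for large $R$.

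Proposition \ref{corr}$(b)$ provides $h$ with $P=\nabla\Theta$ and $f=q-\Theta$. As $\nabla\Theta(0)=0$, we have $h(0)=f(0)$ and $h\ge f\ge f(0)+\frac\nu2q$ on $K$. This proves $(a)$.

Finally, $P(w,R\tilde y_k)$ equals $(\nabla\varphi_k(w),\lambda R\tilde y_k)$ for $k<k_0$ and $(\nabla\psi(w),\lambda R\tilde y_k)$ for $k\ge k_0$. Start \eqref{scheme} at $(v,R)$. By induction, the third coordinates of the iterates are $R\tilde x_k$ and $R\tilde y_k$, and the first two follow Step 2 and then Step 1. This gives $(b)$ and $(c)$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] In Theorem \ref{fail}, the descent inequality, the strong convexity inequality and the cocoercivity of $\nabla f$ hold between any two points of $K$. A backtracking rule that tests these inequalities along the iterates therefore cannot detect the failure.
\item[$(ii)$] Theorem \ref{main} offers a remedy. A method that evaluates $f\in\F_{\mu,L}(K)$ only in $K$ cannot distinguish it from its extension. If the method is tuned to a pair $(\mu',L')$ satisfying Theorem \ref{main}$(b)$, all its guarantees for $\F_{\mu',L'}(H)$ apply to that extension.
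\end{itemize}
\end{remark}

\section{Conclusions and future work}

The cost of extending a function with given curvature bounds from a convex set does not depend on the set and is given exactly by \eqref{cross}. For Lipschitz gradients it is the factor $\tau_*$, and it is infinite when convexity has to be kept. For this reason, proximity operators that are firmly nonexpansive on a convex set form a larger class than those of convex or prox-convex functions. The rates $O(1/k)$ and $O(1/k^2)$ survive on this class, while the convergence of G\"uler's second method does not.

Two questions are left open. The first is to find exact interpolation conditions on convex sets for three or more points. The second is whether some method that evaluates the function only in $K$ attains, on $\F_{0,L}(K)$, the constant that the optimized gradient method attains on the whole space.

\end{document}
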